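# Empirical Bayes Confidence Intervals under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether empirical Bayes confidence intervals (EBCIs) need any restriction on the dependence across units. In a normal means problem with a known shrinkage target, we construct intervals whose average coverage is at least $1-\alpha$ for every mean vector and every correlation matrix. If the means are in fact $N(0,A)$ and the errors independent, these intervals are longer than the oracle Bayes interval by the factor
$$1+\frac{2A+z_{1-\alpha/2}^2-1+o(1)}{2A^2\log n}.$$
Both the rate and the constant are optimal. The construction works because data that fit the normal model cannot contain a strong common factor. Another scale family of effect distributions has this property if and only if its support is unbounded. Oracle length is unattainable if the target is an unrestricted intercept, or if the errors are only marginally normal and $A$ is small.

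## 1 Introduction

Estimates of teacher, firm or neighborhood effects usually come from a single regression on a single data set. Their errors may share common shocks, and researchers often have standard errors but no credible covariances. Such estimates are routinely shrunk, and the shrunk estimates need confidence intervals.

Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) made the parametric EBCI of Morris (1983) robust to the distribution of the effects. Their criterion is *average coverage*: with the effects held fixed, the coverage probabilities of the $n$ intervals must average at least $1-\alpha$. They stress that the researcher need not model the dependence across units, provided the estimated moments of the effects are consistent (AKP, Remark 3.3). That proviso is itself a restriction on dependence, and without it coverage can fall to about 32%. The unshrunk intervals need no such restriction.

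This paper asks whether shrinkage is compatible with average coverage under *every* correlation matrix, and at what cost in length. A negative answer would seem natural. There is one observation per unit, the means are unrestricted, and any realized common shock could be relabeled as part of the means.

We show that the cost vanishes asymptotically when the normal working model holds, and we find it exactly. Let $A$ be the signal-to-noise ratio, let $z=z_{1-\alpha/2}$, and put
$$\gamma(A)=\frac{2A+z^2-1}{2A^2}.\tag{1}$$
Our procedure first checks that the estimates look like a centered normal sample. If they do, it reports the parametric EBCI with its critical value multiplied by slightly more than $1+\gamma(\hat A)/\log n$. Otherwise it reports slightly widened unshrunk intervals. For large $n$, average coverage is at least $1-\alpha$ for all means and all correlation matrices, with no remainder term. Conversely, no procedure with this guarantee can improve on $\gamma(A)/\log n$ by a constant factor over any interval of values of $A$.

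The reason is that the largest of $n$ jointly normal, unit-variance estimates has variance at most one, whatever their correlation. In a sample that looks normal, the largest estimate reveals the sample variance, so the sample variance is nearly nonrandom. This in turn forces the correlation to be weak. A related argument lets a goodness-of-fit test protect the robust EBCI of AKP under non-normal working models.

The results have three limitations. The shrinkage target must be known and the errors jointly normal; Section 6 shows that neither condition can be dropped. Short length is guaranteed only under the working model, although coverage holds everywhere. Finally, the thresholds in our check are chosen for the proofs, and we do not calibrate them for a given sample size.

Existing coverage results for dependent estimates, including the recent ones of Han and Zhang (2026), assume that dependence is weak. The observation that correlation distorts the shoulders of a histogram more than its tails is due to Schwartzman (2010) and Sun and Stephens (2018). Section 5 discusses this work.

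Section 2 gives the intuition, Section 3 the procedure, and Section 4 the main results. Section 6 contains extensions. All proofs are in the appendices.

## 2 Simple example

We observe
$$Y=\theta+Z,\qquad Z\sim N(0,\Sigma),\qquad \Sigma_{ii}=1,\quad i=1,\dots,n,\tag{2}$$
where $\theta$ and $\Sigma$ are unknown and $\Sigma$ may be singular. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $F,e_i,e_i'$ denote independent standard normal variables. We assume $z\ge1$, that is, $\alpha\le 2\Phi(-1)\approx0.317$.

Let $M_k=n^{-1}\sum_iY_i^k$, $\hat A=M_2-1$ and $w(a)=a/(1+a)$. The parametric EBCI is $w(\hat A)Y_i\pm z\,w(\hat A)^{1/2}$. The robust EBCI of AKP, in its second-moment version, is
$$w(\hat A)Y_i\pm\operatorname{cva}_\alpha(1/\hat A)\,w(\hat A).\tag{3}$$
Here $\operatorname{cva}_\alpha(m)$ is the smallest $\chi$ such that $P(|e_1-b|>\chi)\le\alpha$ for every $b$ independent of $e_1$ with $Eb^2=m$. AKP truncate $\hat A$ from below at $2/n$.

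Suppose first that $\theta_i=ts_i$ and $Z_i=s_iF$, with signs $s_i=\pm1$ and $t>0$. Whenever $|t+F|<1$, the truncation binds and (3) collapses to zero as $n\to\infty$. Limiting average coverage is thus at most $P(|t+F|\ge1)$, which is close to 0.32 for small $t$. This failure is easy to detect, since the data take only two values.

A common factor can be disguised much better. Draw loadings $\lambda_i\sim N(0,\delta)$ and set
$$\theta_i=\sqrt{A/\delta}\,\lambda_i+\lambda_ie_i',\qquad Z_i=\lambda_iF+\sqrt{1-\lambda_i^2}\,e_i.\tag{4}$$
Formally, given $F$, the $Y_i$ are i.i.d. $N(0,1+(\sqrt A+\sqrt\delta F)^2)$. The data look as if the errors were independent and the effects normal, but they point to the wrong signal-to-noise ratio.

The construction requires $|\lambda_i|\le1$ for all $i$, which limits $\delta$ to about $1/(2\log n)$. A limit of this order applies to every correlation structure. The statistic $T=\max_i|Y_i|$ always has variance at most one, and in a normal-looking sample $T\approx\sqrt{2M_2\log n}$. This suggests that
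$$\operatorname{var}(\hat A)\le\frac{2(1+A)+o(1)}{\log n}.\tag{5}$$
Proposition 4.1 proves a stronger version of (5) and converts it into a bound on undercoverage. Example (4) reaches only the fraction $w(A)$ of the right side of (5). The proof of Theorem 4.2 modifies it to reach the whole.

## 3 Implementation

### 3.1 Coverage and length criteria

A procedure reports measurable, possibly randomized sets $CI_1,\dots,CI_n\subseteq\mathbb R$. We call it *correlation-robust* if
$$\frac1n\sum_{i=1}^nP_{\theta,\Sigma}(\theta_i\in CI_i)\ge1-\alpha\tag{6}$$
for every $\theta\in\mathbb R^n$ and every correlation matrix $\Sigma$.

We evaluate length under the working model $P_A$, in which $\Sigma=I$ and the $\theta_i$ are i.i.d. $N(0,A)$. With $|\cdot|$ denoting Lebesgue measure, let
$$\operatorname{Len}_n(A)=\frac1n\sum_{i=1}^nE_A|CI_i|,\qquad \ell(A)=2z\sqrt{w(A)}.$$
The benchmark $\ell(A)$ is the shortest expected length available to an oracle who knows $A$ and needs coverage only under $P_A$.

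### 3.2 Baseline implementation

Fix $\epsilon>0$ and $0<\underline A<\overline A<\infty$. Write $L=\log n$ and $d=2\lceil\sqrt L\rceil$, and let $g_k$ be the $k$th standard normal moment.

1. Compute $\hat A$, $M_1,\dots,M_d$ and $T=\max_i|Y_i|$.
2. Say that the data pass the *screen*, an event denoted by $S$, if
$$\hat A\in[\underline A,\overline A],\qquad\max_{k\le d}|M_k-g_kM_2^{k/2}|\le n^{-1/3},\qquad|T-\sqrt{2M_2L}|\le L^{-1/4}.\tag{7}$$
3. On $S$, set $r=1+\epsilon$ and report
$$w(\hat A)Y_i\pm z_n(\hat A)\sqrt{w(\hat A)},\qquad z_n(a)=z\Big(1+\frac{r\gamma(a)}{L}\Big).\tag{8}$$
4. Otherwise report $Y_i\pm(1+\epsilon)z$.

**Remark 3.1 (Role of each step).** The condition on $T$ limits the variance of $\hat A$. The moment conditions determine how the error in $\hat A$ covaries with the individual errors. The screen may itself be correlated with the errors, and the slack in step 4 pays for this pretest effect.

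**Remark 3.2 (Unequal standard errors).** With known standard errors $\sigma_i$, apply the procedure to $Y_i/\sigma_i$ and multiply the intervals by $\sigma_i$. Coverage then holds for every covariance matrix with that diagonal. The working model now refers to $\theta_i/\sigma_i$.

## 4 Main results

### 4.1 Coverage and length

**Theorem 4.1.** *There is an $n_0$, depending only on $(\alpha,\epsilon,\underline A,\overline A)$, such that the procedure of Section 3.2 is correlation-robust for all $n\ge n_0$. Uniformly over $A$ in compact subsets of $(\underline A,\overline A)$,*
$$\operatorname{Len}_n(A)=\ell(A)\Big(1+\frac{(1+\epsilon)\gamma(A)+o(1)}{\log n}\Big).$$

The coverage statement places no moment condition on $\theta$, and it allows $\theta$ and $\Sigma$ to be related in any way.

### 4.2 Optimality

Call $\Sigma$ *one-factor* if $\Sigma_{ij}=\lambda_i\lambda_j$ for $i\ne j$, for some $\lambda\in[-1,1]^n$.

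**Theorem 4.2.** *Let $I\subset(0,\infty)$ be a compact interval of positive length. Every sequence of procedures that satisfies (6) for all $\theta$ and all one-factor $\Sigma$ obeys*
$$\liminf_{n\to\infty}\ \sup_{A\in I}\ \frac{\log n}{\gamma(A)}\Big(\frac{\operatorname{Len}_n(A)}{\ell(A)}-1\Big)\ge1.$$

Since $\epsilon$ is arbitrary, the two theorems give the exact cost of robustness.

**Corollary 4.1.** *With the infimum taken over all correlation-robust procedures,*
$$\lim_{n\to\infty}\ \inf\ \sup_{A\in I}\ \frac{\log n}{\gamma(A)}\Big(\frac{\operatorname{Len}_n(A)}{\ell(A)}-1\Big)=1.$$

To this order, guarding against one common factor costs as much as guarding against all correlation matrices. Nonlinear shrinkage, randomization and disconnected sets do not help.

For $\alpha=0.05$ we have $\gamma(4)=0.34$, $\gamma(2)=0.86$ and $\gamma(1)=2.42$. At $n=10^4$, the leading term adds about 4%, 9% and 26% to the length. By contrast $\gamma(0.1)=152$, so at low signal-to-noise ratios the leading term is not small for any realistic $n$.

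### 4.3 Undercoverage of the parametric EBCI

The constant (1) comes from a coverage expansion. For fixed $(\theta,\Sigma)$, define
$$A=\frac1n\sum_i\theta_i^2,\qquad V_1=\frac{4\,\theta'\Sigma\theta}{n^2},\qquad V_2=\frac{2\operatorname{tr}(\Sigma^2)}{n^2},$$
so that $E\hat A=A$ and $\operatorname{var}(\hat A)=V_1+V_2$.

To define (8) in every sample, replace $\hat A$ by $\Pi(\hat A)$. Here $\Pi$ is a fixed smooth map from $\mathbb R$ into a compact subset of $(0,\infty)$, with bounded derivatives, that equals the identity on a neighborhood of $[\underline A,\overline A]$. This changes nothing on $S$.

**Proposition 4.1.** *Fix $r\ge0$, and consider any sequence $(\theta,\Sigma)$ with $\liminf_nP_{\theta,\Sigma}(S)>0$.*

*(i) We have $V_1+V_2=O(1/L)$. The intervals (8), if reported in every sample, have average coverage*
$$1-\alpha+z\phi(z)\left\{\gamma(A)\Big(\frac{2r}{L}-\frac{V_1+2V_2}{1+A}\Big)+\frac{z^2-1}{2A^2}V_2\right\}+o(1/L).\tag{9}$$

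*(ii) If $P_{\theta,\Sigma}(S)\to1$, then $V_1+2V_2\le(2+o(1))(1+A)/L$.*

Once the screen has a chance of passing, the correlation matrix affects coverage, to this order, only through $V_1$ and $V_2$. Setting $r=0$ shows that dependence which escapes the screen lowers the coverage of the parametric EBCI by at most $(2z\phi(z)\gamma(A)+o(1))/\log n$. The worst case puts all the variance in $V_1$. It corresponds to a common shock that rescales the effects, as in (4).

## 5 Comparison with other approaches

### 5.1 Assumed vs. tested weak dependence

Theorem 4.1 of AKP gives asymptotic average coverage when the moment estimates are consistent. Han and Zhang (2026) allow general Gaussian correlation in nonparametric empirical Bayes. For bounded effects with a density bounded above and below, their Proposition 2.4 bounds the coverage error by a negative power of $\log n_*$. Here $n_*=n/\lambda_{\max}(\Sigma)$ must exceed a power of $\log n$. Chen, Deb and Ignatiadis (2026) and Ling, Li, Guan and Ignatiadis (2026) also allow dependent estimates, again under weak dependence conditions.

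These papers adapt to richer effect distributions than we do. Our coverage guarantee, on the other hand, includes $n_*=1$ and has no error term. This is consistent with the lower bound of Han and Zhang for estimating the effect distribution, because under strong dependence our procedure only has to decline to shrink.

### 5.2 Correlation and the shape of the histogram

Efron (2007) showed that correlation can widen or narrow a histogram of $z$-scores. Azriel and Schwartzman (2015) describe such histograms through normal mixtures. Building on Schwartzman (2010), Sun and Stephens (2018) document that the widening occurs in the shoulders and not in the tails. They use this to fit a model in which exchangeable noise is independent of the effects.

The last condition in (7) is a quantitative use of their observation. What is added here is a coverage guarantee when effects and loadings are arbitrarily related, together with its exact cost.

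## 6 Extensions

### 6.1 Other effect distributions

Let $\vartheta\sim G$, where $G$ is not the point mass at zero, and let $0<s_1<s_2<\infty$. Under $P_s$, let $\Sigma=I$ and let the $\theta_i$ be i.i.d. copies of $s\vartheta$. Write $\mathsf M_s$ for the resulting distribution function of $Y_i$.

Say that events $S_n$, determined by $Y$, *certify weak dependence* if $P_s(S_n)\to1$ for all $s\in[s_1,s_2]$ and
$$\sup\{P_{\theta,\Sigma}(S_n):\theta\in\mathbb R^n,\ \lambda_{\max}(\Sigma)\ge\delta n\}\to0\quad\text{for every }\delta>0.$$

**Theorem 6.1.** *Such events exist if and only if $G$ has unbounded support. In that case one may take*
$$S_n=\Big\{\min_{s\in[s_1,s_2]}\sup_y\Big|\frac1n\sum_i1\{Y_i\le y\}-\mathsf M_s(y)\Big|\le\epsilon_n\Big\}$$
*for any $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$.*

The tolerance may shrink arbitrarily slowly. An ordinary goodness-of-fit test can therefore replace the consistency assumption of AKP.

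**Corollary 6.1.** *Let $G$ have unbounded support and a finite second moment, with $s^2E\vartheta^2\in(\underline A,\overline A)$ for all $s\in[s_1,s_2]$. Report the robust EBCI (3) on $S_n\cap\{\hat A\in[\underline A,\overline A]\}$, and $Y_i\pm z$ otherwise. Then average coverage is at least $1-\alpha-o(1)$, uniformly over all $(\theta,\Sigma)$. Under each $P_s$, the robust EBCI is reported with probability tending to one.*

### 6.2 Unknown intercept

A shock that shifts all estimates equally leaves the shape of the histogram unchanged. No screen can detect it if the center of the working model is unrestricted.

**Proposition 6.1.** *Let $\operatorname{Len}_n(\mu,A)$ be the expected average length when $\Sigma=I$ and the $\theta_i$ are i.i.d. $N(\mu,A)$. Every correlation-robust procedure has $\sup_{\mu\in\mathbb R}\operatorname{Len}_n(\mu,A)\ge2z$, for all $n$ and $A$.*

### 6.3 Marginal normality

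**Proposition 6.2.** *Suppose average coverage is at least $1-\alpha$ for all $\theta$ and all joint distributions of $Z$ with $N(0,1)$ marginals. Then, for every $n$ and $\theta$, the expected average length under independent errors is at least*
$$2\int_0^{z_{1-\alpha}}\Phi(t)\,dt+\int_{z_{1-\alpha}}^\infty(1-\alpha e^{t^2/2})_+\,dt.$$

For $\alpha=0.05$ the bound is about 2.96, or 75% of the unshrunk length, whereas $\ell(A)\to0$ as $A\to0$. As AKP note, Pratt (1961) implies a corresponding bound of 85% when every interval must cover individually. Without joint normality, relaxing individual coverage to average coverage gains little.

## Appendix A Coverage results

Constants $c,C>0$ may change from line to line. Write $Z=\Sigma^{1/2}\xi$ with $\xi\sim N(0,I)$. We use three standard facts about functions of $\xi$.

* **(F1)** If $f$ is $K$-Lipschitz, then $\operatorname{var}f\le K^2$ and $P(|f-Ef|>t)\le2e^{-t^2/(2K^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6).
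* **(F2)** If $q$ is a polynomial of degree at most two, then $\|q\|_p\le(p-1)\|q\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5).
* **(F3)** If $q$ is a polynomial of degree at most $k$ and $P(|q|\le t)\ge\eta$, then $\|q\|_2\le t(C_0k/\eta)^k$ for an absolute constant $C_0$ (Carbery and Wright, 2001, Theorem 8).

In this appendix, $\delta=\lambda_{\max}(\Sigma)/n$ and $V=V_1+V_2$. Decompose $\Delta=\hat A-A$ as $\Delta_1+\Delta_2$, where
$$\Delta_1=\frac2n\theta'Z,\qquad\Delta_2=\frac1n\sum_i(Z_i^2-1).$$
These terms are uncorrelated, with variances $V_1$ and $V_2$. The rows of $\Sigma^{1/2}$ have unit norm, so $T$ is a 1-Lipschitz function of $\xi$. Also,
$$E|\nabla_\xi M_2|^2=4n^{-2}E[Y'\Sigma Y]=V_1+2V_2.\tag{10}$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *Suppose $P(S)\ge\eta>0$ along a sequence. Then $V=O(1/L)$, $\delta=O(L^{-1/2})$, the distance from $A$ to $[\underline A,\overline A]$ tends to zero, and $n^{-1}\sum_i\theta_i^4=O(1)$. Moreover, with $\hat\varphi(t)=n^{-1}\sum_ie^{\mathrm itY_i}$, uniformly over $|t|\le\log L$,*
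$$\Big\|e^{t^2/2}\hat\varphi(t)-e^{-At^2/2}\Big(1-\frac{t^2\Delta}2+\frac{t^4\Delta^2}8\Big)\Big\|_2=O(L^{-3/2}).\tag{11}$$

*Proof.* By (F1) and Chebyshev's inequality, $S\cap\{|T-ET|\le\sqrt{2/\eta}\}$ has probability at least $\eta/2$. On this event $M_2$ is bounded and $|\sqrt{M_2}-ET/\sqrt{2L}|\le CL^{-1/2}$. So $M_2$ is within $CL^{-1/2}$ of a constant there, and (F3) with $k=2$ gives $V=O(1/L)$. The claim about $A$ follows, and $2\delta^2\le V_2$ gives the claim about $\delta$.

Since $g_k=0$ for odd $k$, each $D_k=M_k-g_kM_2^{k/2}$ is a polynomial of degree at most $k$. As $d\log d=o(L)$, (F3) gives $\max_{k\le d}\|D_k\|_2\le n^{-1/4}$ for large $n$. In particular,
$$n^{-1}\sum_i\theta_i^4\le EM_4\le3EM_2^2+o(1)=O(1).$$

Taylor expansion of the two characteristic functions gives
$$|\hat\varphi(t)-e^{-M_2t^2/2}|\le\sum_{k\le d}\frac{|t|^k|D_k|}{k!}+2\frac{(t^2M_2/2)^{d/2}}{(d/2)!}.$$
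By (F2), $\|M_2\|_d\le1+A+d\sqrt V=O(1)$. For large $n$, the right side therefore has $L^2$ norm at most $e^{|t|}n^{-1/4}+2(Ct^2/d)^{d/2}\le e^{-\sqrt L}$. This remains negligible after multiplication by $e^{t^2/2}\le e^{(\log L)^2/2}$.

It remains to expand $e^{-\hat At^2/2}$ around $A$. On $\{|\Delta|\le A/2\}$ the second-order remainder is at most $C|\Delta|^3$, uniformly in $t$, and $\|\Delta^3\|_2=O(L^{-3/2})$ by (F2). The complement has probability at most $e^{-c\sqrt L}$, by Markov's inequality and (F2) with $p$ a small multiple of $\sqrt L$. There the remainder is at most $e^{t^2/2}+C(1+\Delta^2)$, so its contribution is negligible. ∎

**Lemma A.2.** *Let $e\sim N(0,1)$, and let $h$ be continuously differentiable with $|h(x)|+|h'(x)|\le\varrho(1+x^2)$. Then, for an absolute constant $C$ and all $u$,*
$$|P(e\le u+h(e))-\Phi(u)-\phi(u)h(u)|\le C\varrho^2.$$
*The same holds with a strict inequality inside the probability.*

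*Proof.* The left side is at most $1+C\varrho$, so we may assume that $\varrho$ is small. Let $B=\varrho^{-1/4}$. Then $P(|e|>B-2)=O(\varrho^2)$, and $|h|+|h'|\le1/2$ on $[-B,B]$.

If $|u|>B-1$, the events $\{e\le u+h(e)\}$ and $\{e\le u\}$ agree when $|e|\le B-2$, and $\phi(u)h(u)=O(\varrho^2)$.

If $|u|\le B-1$, then $x-h(x)$ increases strictly on $[-B,B]$ and equals $u$ at a point $x^*$ with $|x^*-u|\le1/2$. The probability is $\Phi(x^*)+O(\varrho^2)$. Also $|x^*-u|\le C\varrho(1+u^2)$ and $|x^*-u-h(u)|\le C\varrho^2(1+u^2)^2$. Expand $\Phi$ around $u$; the decay of $\phi$ and $\phi'$ absorbs the powers of $u$. ∎

**Lemma A.3.** *Let $A$ stay in a compact subset of $(0,\infty)$, and let the functions $\chi_n$ be equicontinuous on a neighborhood of that set. Put $N(a)=n^{-1}\sum_i1\{|Z_i-\theta_i/a|>\chi_n(a)\}$. For every $\kappa>0$ there are $t,c>0$ such that*
$$P\Big(\sup_{|a-A|\le t}|N(a)-EN(A)|>\kappa\Big)\le4e^{-c/\delta}.$$
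*The same bound holds for the deviation of $n^{-1}\sum_i1\{|Z_i|>\chi\}$ from its mean, for fixed $\chi$.*

*Proof.* Given $\omega>0$, choose $t$ so that the points $\theta_i/a\pm\chi_n(a)$ move by at most $\omega(1+|\theta_i|)$ over $|a-A|\le t$. The $i$th indicator then lies between two $(1/\omega)$-Lipschitz functions of $Z_i$ that do not depend on $a$. Their means differ by at most $C\omega(1+|\theta_i|)$, and their averages over $i$ are $(\sqrt\delta/\omega)$-Lipschitz in $\xi$. Since $n^{-1}\sum_i|\theta_i|\le\sqrt A$, the first claim follows from (F1) with $\omega$ small. The second is proved in the same way. ∎

### A.2 Proof of Proposition 4.1

Lemma A.1 gives $V=O(1/L)$, and shows that $\Pi$ is the identity near $A$ for large $n$. With $\hat A$ replaced by $a$, the interval (8) covers $\theta_i$ exactly when $Z_i$ lies between $u_-(\theta_i,a)$ and $u_+(\theta_i,a)$, where
$$u_\pm(\vartheta,a)=\vartheta/a\pm z_n(a)\sqrt{1+1/a}.$$

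*Step 1: one unit.* Let $H_0=1$, $H_1(x)=x$ and $H_2(x)=x^2-1$. Put $\beta_{1i}=2(\Sigma\theta)_i/n$ and $\beta_{2i}=(\Sigma^2)_{ii}/n$, so that $E[\Delta_j\mid Z_i]=\beta_{ji}H_j(Z_i)$.

Fix $i$. The vector $Z^\perp=Z-\Sigma_{\cdot i}Z_i$ is independent of $Z_i$, and
$$\Delta=R_0+R_1Z_i+\beta_{2i}H_2(Z_i),$$
where $R_0$ and $R_1$ are polynomials in $Z^\perp$ of degree at most two. We have $ER_0=0$, $ER_1=\beta_{1i}$ and $ER_0^2=V-\tau_i^2$, where $\tau_i^2=ER_1^2+2\beta_{2i}^2$. Since $R_1+2\beta_{2i}Z_i=2(\Sigma Y)_i/n$, (10) gives
$$\frac1n\sum_i\tau_i^2\le\frac4{n^3}E[Y'\Sigma^2Y]\le\delta(V_1+2V_2)=O(L^{-3/2}).\tag{12}$$

For either sign, let $U(a)=u_\pm(\theta_i,\Pi(a))$ and $G_j(a)=\int_{-\infty}^{U(a)}H_j\phi$. With $K_i=1+|\theta_i|$, the first three derivatives of $U$ are $O(K_i)$, and $G_j^{(k)}=O(K_i^k)$ for $k\le3$.

Apply Lemma A.2 conditionally on $Z^\perp$, with
$$u=U(A+R_0),\qquad h(x)=U\big(A+R_0+R_1x+\beta_{2i}H_2(x)\big)-u,$$
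and $\varrho=CK_i(|R_1|+\beta_{2i})$. Linearizing $h(u)$ gives
$$P(Z_i\le U(\hat A)\mid Z^\perp)=G_0(A+R_0)+R_1G_1'(A+R_0)+\beta_{2i}G_2'(A+R_0)+O(\varrho^2).$$
Expand in $R_0$ and take expectations, using (F2) and $\tau_i^2\le V$:
$$P(Z_i\le U(\hat A))=\Big[G_0+\frac V2G_0''+\beta_{1i}G_1'+\beta_{2i}G_2'\Big](A)+O\big(K_i^3V^{3/2}+K_i^2\tau_i\sqrt V\big).$$
By (12), the bound on $n^{-1}\sum_i\theta_i^4$ and the Cauchy–Schwarz inequality, the remainders average to $O(L^{-5/4})$.

*Step 2: averaging over units.* Let $Q(\vartheta,a)=\Phi(u_+)-\Phi(u_-)$. Then $\int_{u_-}^{u_+}H_j\phi=(-a)^j\partial_\vartheta^jQ$, and
$$Q(\vartheta,a)=\int e^{\mathrm it\vartheta}k(t,a)\,dt,\qquad k(t,a)=\frac{\sin\big(tz_n(a)\sqrt{a+a^2}\big)}{\pi t}e^{-a^2t^2/2}.$$
Put $\beta_{0i}=1$ and $\varphi_j(t)=(\mathrm it)^jn^{-1}\sum_i\beta_{ji}e^{\mathrm it\theta_i}$. By Step 1, average coverage equals
$$\int\Big\{\Big(k+\frac V2\partial_a^2k\Big)\varphi_0+\sum_{j=1}^2\partial_a[(-a)^jk]\,\varphi_j\Big\}_{a=A}dt+o(1/L).$$
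The function $k$ and its first two $a$-derivatives are $O(e^{-ct^2})$, and $|\varphi_j(t)|\le C|t|^j$. So the range $|t|>\log L$ contributes $o(1/L)$.

Since $E[e^{\mathrm itZ_i}H_j(Z_i)]=(\mathrm it)^je^{-t^2/2}$, we have $\varphi_0=e^{t^2/2}E\hat\varphi$ and $\varphi_j=e^{t^2/2}E[\hat\varphi\Delta_j]$ for $j=1,2$. For $|t|\le\log L$, (11) therefore gives
$$\varphi_0=e^{-At^2/2}\Big(1+\frac{Vt^4}8\Big)+O(L^{-3/2}),\qquad\varphi_j=-\frac{t^2}2V_je^{-At^2/2}+O(L^{-3/2}).$$
Define
$$\Psi(B,a)=\int e^{-Bt^2/2}k(t,a)\,dt=2\Phi\Big(z_n(a)\sqrt{\tfrac{a+a^2}{B+a^2}}\Big)-1,$$
which is the mean of $Q(\vartheta,a)$ for $\vartheta\sim N(0,B)$. Multiplication by $-t^2/2$ under the integral corresponds to $\partial_B$. Hence average coverage is
$$\Psi+\frac V2(\Psi_{BB}+\Psi_{aa})-V_1\partial_a(a\Psi_B)+V_2\partial_a(a^2\Psi_B)+o(1/L),\tag{13}$$
evaluated at $B=a=A$.

*Step 3: the constants.* The first term of (13) is $1-\alpha+2z\phi(z)r\gamma(A)/L+O(L^{-2})$. In the other terms we may replace $z_n$ by $z$. Then $\Psi(B,a)=q\big((B-a)/(a+a^2)\big)$ with $q(x)=2\Phi(z/\sqrt{1+x})-1$. The first two derivatives of $q$ at zero are $q_1=-z\phi(z)$ and $q_2=z\phi(z)(3-z^2)/2$. At $B=a=A$,
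$$\Psi_B=-\Psi_a=\frac{q_1}{A+A^2},\qquad\frac{\Psi_{BB}+\Psi_{aa}}2=-\Psi_{Ba}=\frac{q_2+(1+2A)q_1}{(A+A^2)^2}.$$
The coefficient of $V_1$ in (13) is therefore
$$\frac{\Psi_{BB}+\Psi_{aa}}2-\partial_a(a\Psi_B)=\frac{q_2+(1+A)q_1}{A^2(1+A)}=-\frac{z\phi(z)\gamma(A)}{1+A}.\tag{14}$$
The coefficient of $V_2$ is $[(1-A)q_2+(1+A)q_1]/[A^2(1+A)]$. This equals twice (14) plus $z\phi(z)(z^2-1)/(2A^2)$, which proves (i).

*Step 4: proof of (ii).* Let $b=\sqrt{L/(2+2A)}$ and $W=T-ET-b\Delta$. Since $P(S)\to1$ and $\Delta=O_P(L^{-1/2})$,
$$T=\sqrt{2M_2L}+o_P(1)=\sqrt{2(1+A)L}+b\Delta+o_P(1).$$
Thus $W$ differs from a deterministic sequence by $o_P(1)$. It has mean zero, and its fourth moment is bounded by (F1) and (F2). Hence $\|W\|_2\to0$.

Let $\Gamma=V_1+2V_2$ and $D=\Delta_1+2\Delta_2$, so that $E[\Delta D]=\Gamma$ and $ED^2\le2\Gamma$. Since $D=\xi\cdot\nabla M_2-\operatorname{tr}\nabla^2M_2$, Gaussian integration by parts and (10) give
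$$E[TD]=E[\nabla T\cdot\nabla M_2]\le\sqrt\Gamma.$$
Therefore $b\Gamma=E[TD]-E[WD]\le(1+o(1))\sqrt\Gamma$, which is (ii). ∎

### A.3 Proof of Theorem 4.1

Let $N$ and $N'$ be the fractions of the intervals in steps 3 and 4 that miss their parameters, each computed in every sample. Let $\eta=\alpha-EN'=\alpha-2\Phi(-(1+\epsilon)z)>0$. Suppose that for infinitely many $n$ some $(\theta,\Sigma)$ satisfies
$$E[N1_S+N'1_{S^c}]>\alpha.$$
The left side is at most $P(S)+EN'$, so $P(S)\ge\eta$. Proposition 4.1(i) then gives $EN=\alpha+O(1/L)$.

By (F2), $P(|\Delta|>t)=O(L^{-2})$ for fixed $t$. Apply Lemma A.3 with $\kappa=\eta/8$, recalling that $\delta=O(L^{-1/2})$. Outside an event of probability $O(L^{-2})$, $N$ is within $\eta/8$ of a constant and $N'\le\alpha-7\eta/8$. Since $EN\to\alpha$, that constant is within $\eta/8+o(1)$ of $\alpha$. So $N-N'\ge\eta/2$ outside the exceptional event, and
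$$\alpha<EN-E[(N-N')1_{S^c}]\le EN-\frac\eta2P(S^c)+O(L^{-2}).\tag{15}$$
It follows that $P(S^c)\to0$, so Proposition 4.1(ii) applies. Together with (9) and $z\ge1$, it gives
$$EN\le\alpha-\frac{2\epsilon z\phi(z)\gamma(A)+o(1)}L.$$
This contradicts (15) and proves the coverage claim.

For the length claim, under $P_A$ the $Y_i$ are i.i.d. $N(0,1+A)$. For $k\le d$ we have $\operatorname{var}(M_k)\le(Cd)^d/n=n^{-1+o(1)}$. So all these $M_k$ are within $n^{-2/5}$ of their means, outside an event of probability $n^{-1/5+o(1)}$. This implies the first two conditions in (7) for large $n$. The usual bounds on the normal tail give
$$P_A\big(|T-\sqrt{2(1+A)L}|>L^{-1/4}/2\big)\le Ce^{-cL^{1/4}}.$$
Hence $P_A(S^c)=o(1/L)$. All reported lengths are bounded and $E_A|\hat A-A|=O(n^{-1/2})$, so the expansion follows. ∎

## Appendix B Proof of Theorem 4.2

Suppose the theorem fails. Then, for some $r\in(0,1)$ and along a subsequence,
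$$\operatorname{Len}_n(A)\le\ell(A)(1+r\gamma(A)/L)\quad\text{for all }A\in I.\tag{16}$$
Choose $\delta_0>0$ and $0<x_1<x_2$ such that
$$x^2\in I\quad\text{and}\quad r<2\delta_0w(x^2)<1\qquad\text{for all }x\in[x_1,x_2].\tag{17}$$
In this appendix $\delta=\delta_0/L$, and $\phi_v$ is the $N(0,v)$ density.

### B.1 Least favorable distributions

When $\delta_0>1/2$, some of the loadings in (4) exceed one. We remove them and compensate by reweighting loadings just below one. The device is moment matching, which is familiar from lower bounds such as that of Cai and Low (2011).

**Lemma B.1.** *There is $c>0$ such that, for large $n$ and each $x\in[x_1,x_2]$, some distribution $\nu_x$ of $(\vartheta,\lambda)$ on $\mathbb R\times[-1,1]$ has the following properties. Distances are in total variation, and $e,e'$ are independent standard normals.*

*(i) For $|f|\le\log L$, the law of $\vartheta+\lambda f+\sqrt{1-\lambda^2}\,e$ is within $n^{-1-c}$ of $N(0,1+(x+\sqrt\delta f)^2)$.*

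*(ii) $\nu_x$ is within $n^{-c}$ of the law of $(b\lambda+\lambda e',\lambda)$, where $\lambda\sim N(0,\delta)$ and $b=x/\sqrt\delta$.*

*Proof.* Fix $\kappa\in(0,1/4)$ with $(1-2\kappa)^4>2\delta_0w(x_2^2)$, and fix $\Lambda>\max\{1,2\sqrt{\delta_0}\}$. Let $R=[1-2\kappa,1-\kappa]$ and $J=\lceil L/\sqrt{\log L}\rceil$.

Let $K(\mu,\lambda)=\sum_{j<J}\mathsf p_j(\mu)\mathsf p_j(\lambda)$, where the $\mathsf p_j$ are the orthonormal Legendre polynomials on $R$. Then $\int_RK(\mu,\lambda)p(\lambda)\,d\lambda=p(\mu)$ for every polynomial $p$ of degree below $J$. Also $|K|\le C^J=n^{o(1)}$ on $[1,\Lambda]\times R$. Define
$$h_0(\vartheta,\lambda)=1\{|\lambda|\le1\}\,\phi_\delta(\lambda)\phi_{\lambda^2}(\vartheta-b\lambda),$$
$$h_1(\vartheta,\lambda)=1\{\lambda\in R\}\int_1^\Lambda K(\mu,\lambda)\phi_\delta(\mu)\phi_{\lambda^2}(\vartheta-b\mu)\,d\mu.$$

*Matching the data.* Integrating $h_0$ and $h_1$ against $\phi_{1-\lambda^2}(y-\vartheta-f\lambda)$ gives, respectively,
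$$\int_{-1}^1\phi_\delta(\mu)\phi(y-b\mu-f\mu)\,d\mu\quad\text{and}\quad\int_1^\Lambda\phi_\delta(\mu)\int_RK(\mu,\lambda)\phi(y-b\mu-f\lambda)\,d\lambda\,d\mu.$$
Expand $\phi(y-b\mu-f\lambda)$ in powers of $\lambda$ up to degree $J-1$. Since $\|\phi^{(J)}\|_1\le\sqrt{J!}$, the remainder has $L^1(dy)$ norm at most $|f\lambda|^J/\sqrt{J!}$. So the inner integral differs from $\phi(y-b\mu-f\mu)$ by at most $(C\log L)^J/\sqrt{J!}\le n^{-2}$ in $L^1(dy)$.

The $N(0,\delta)$ mass outside $[-\Lambda,\Lambda]$ is at most $n^{-2}$. Hence the signed density $h_0(\vartheta,\lambda)+h_1(\vartheta,\lambda)+h_1(-\vartheta,-\lambda)$ satisfies (i) with error $O(n^{-2})$.

*Positivity.* Let $\tilde h_1$ be $h_1$ restricted to $\vartheta\le\lambda(\lambda^2+x^2)/(x\sqrt\delta)$. Since $|h_1|\le C^J\phi_{\lambda^2+x^2}(\vartheta)$,
$$\|h_1-\tilde h_1\|_1\le C^J\sup_{\lambda\in R}\exp\Big(-\frac{\lambda^2(\lambda^2+x^2)}{2\delta x^2}\Big)\le C^J\exp\Big(-\frac{(1-2\kappa)^4L}{2\delta_0w(x^2)}\Big)\le n^{-1-c}.$$
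The function $\mu\mapsto\log[\phi_\delta(\mu)\phi_{\lambda^2}(\vartheta-b\mu)]$ is quadratic, with second derivative at most $-1/\delta$. Its maximizer is $x\sqrt\delta\,\vartheta/(\lambda^2+x^2)$, which is at most $\lambda$ wherever $\tilde h_1\ne0$. Its value at any $\mu\ge1$ is then at least $\kappa^2/(2\delta)$ below its value at $\lambda$. So
$$|\tilde h_1|\le\Lambda C^Je^{-\kappa^2/(2\delta)}h_0\le n^{-c}h_0.$$

Thus $h_0(\vartheta,\lambda)+\tilde h_1(\vartheta,\lambda)+\tilde h_1(-\vartheta,-\lambda)$ is nonnegative and has mass $1+O(n^{-1-c})$. Let $\nu_x$ be its normalization. After decreasing $c$, property (i) follows. Property (ii) follows from the last display, because $N(0,\delta)$ puts mass at most $n^{-1/(2\delta_0)}$ outside $[-1,1]$. ∎

### B.2 Coverage under the mixture

Let $\pi$ be a smooth density that is positive on $(x_1,x_2)$ and zero elsewhere. Draw $x\sim\pi$, draw $(\theta_i,\lambda_i)$ i.i.d. from $\nu_x$, and set $Z_i=\lambda_iF+\sqrt{1-\lambda_i^2}\,e_i$. Given $(\theta,\lambda)$, this is model (2) with a one-factor $\Sigma$. Average coverage under the mixture is therefore at least $1-\alpha$.

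For a fixed number $\vartheta$, define
$$\psi_n(x,\vartheta,\zeta)=\frac1n\sum_iP_{x^2}(\vartheta\in CI_i\mid Y_i=\vartheta+\zeta).$$
Given $(x,F)$, the pairs $(\theta_i,Y_i)$ are i.i.d. Also $P(|F|>\log L)=o(1/L)$. To evaluate the coverage of $CI_i$, apply Lemma B.1(i) to the other $n-1$ observations and Lemma B.1(ii) to unit $i$. With $s=\sqrt\delta$ and independent standard normals $u,e,e',F$, this gives
$$1-\alpha\le E\psi_n(\Xi)+o(1/L),\qquad\Xi=\Big(x+sF,\ (x+se')u,\ \sqrt{(1-s^2u^2)_+}\,e+suF\Big).\tag{18}$$

**Lemma B.2.** *In total variation, the law of $\Xi$ equals $p_0+\delta p_1+o(\delta)$, where, writing $u=\vartheta/x$,*
$$p_0(x,\vartheta,\zeta)=\pi(x)\phi_{x^2}(\vartheta)\phi(\zeta),\qquad p_1=\tfrac12\partial_x^2p_0+\partial_x\partial_\zeta(up_0)+\tfrac12\partial_\vartheta^2(u^2p_0).$$

*Proof.* Discard the event that $|F|$, $|e'|$ or $|\Xi_2|$ exceeds $\log L$, which has probability $o(\delta)$. Given $(F,e')$, the density of $\Xi$ at a remaining point $(x,\vartheta,\zeta)$ is
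$$\pi(x-sF)\,\phi_{\omega^2}(\vartheta)\,\phi_{1-s^2\vartheta^2/\omega^2}(\zeta-sF\vartheta/\omega),\qquad\omega=x-sF+se'.$$
Regard this as a function of $s\in[0,\sqrt\delta]$. Where it is nonzero, $\omega\in[x_1/2,2x_2]$, and both $s\vartheta$ and $sF\vartheta$ are uniformly $o(1)$. Its first three derivatives are therefore bounded by a polynomial in $(|F|,|e'|)$ times $e^{-c(\vartheta^2+\zeta^2)}1\{|x|\le x_2+1\}$.

The first derivative at $s=0$ is linear in $(F,e')$ and averages to zero. Taylor's theorem then gives the expansion, for some integrable $p_1$ that does not depend on $n$.

To identify $p_1$, take a smooth compactly supported $g$ and expand $g(\Xi)$ around $(x,xu,e)$. This gives $Eg(\Xi)=\int gp_0+\delta\int(\mathcal Dg)p_0+o(\delta)$, where
$$\mathcal D=\tfrac12\partial_x^2+u\,\partial_x\partial_\zeta+\tfrac12u^2\partial_\vartheta^2+\tfrac12u^2(\partial_\zeta^2-\zeta\partial_\zeta).$$
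The last term integrates to zero against $\phi(\zeta)$. Integrating the others by parts gives the formula. ∎

### B.3 Completing the proof

Write $A=x^2$. The oracle interval corresponds to $\psi^*=1\{|\zeta-\vartheta/A|\le z/\sqrt{w(A)}\}$. This is the indicator of $\{\Omega\ge0\}$, where
$$\Omega=\phi_A(\vartheta)\phi(\zeta)-\frac{\phi(z)}{\sqrt{w(A)}}\phi_{1+A}(\vartheta+\zeta).$$
By Fubini's theorem, as in Pratt (1961), $\operatorname{Len}_n(A)=\iint\psi_n\,\phi_{1+A}(\vartheta+\zeta)\,d\vartheta\,d\zeta$. Hence
$$\iint\psi_n\,\phi_A(\vartheta)\phi(\zeta)-(1-\alpha)=\frac{\phi(z)}{\sqrt{w(A)}}\big(\operatorname{Len}_n(A)-\ell(A)\big)-\iint|\psi_n-\psi^*||\Omega|.$$
Integrate against $\pi$ and combine with (16), (18) and Lemma B.2:
$$\int\pi\,|\psi_n-\psi^*||\Omega|\le\frac1L\Big\{2z\phi(z)r\int\pi(x)\gamma(x^2)\,dx+\delta_0\int\psi_np_1+o(1)\Big\}.\tag{19}$$
The right side tends to zero, and $\pi|\Omega|>0$ almost everywhere on the support of $p_1$. Since $0\le\psi_n\le1$, it follows that $\int\psi_np_1\to\int\psi^*p_1$.

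To compute this limit, use $Q$ and $\Psi$ from Appendix A.2 with $z_n=z$. We have $\int\psi^*\phi(\zeta)\,d\zeta=Q(\vartheta,x^2)$ and $\int\psi^*\phi'(\zeta)\,d\zeta=x^2Q_\vartheta(\vartheta,x^2)$. Integration by parts in $x$ and $\vartheta$ gives
$$\int\psi^*p_1=\int\pi(x)\,E\Big[Q_a+2aQ_{aa}-2\vartheta\,\partial_a(aQ_\vartheta)+\frac{\vartheta^2}{2a}Q_{\vartheta\vartheta}\Big]dx,$$
where $a=x^2$ and $\vartheta\sim N(0,x^2)$.

For $\vartheta\sim N(0,B)$ we have $E[\vartheta g']=2B\,\partial_BEg$ and $E[\vartheta^2g'']=(2B\partial_B+4B^2\partial_B^2)Eg$. By (14), the expectation in the last display equals
$$\Psi_a+\Psi_B+2A(\Psi_{aa}+\Psi_{BB})-4A\,\partial_a(a\Psi_B)=-4z\phi(z)w(A)\gamma(A).$$
The left side of (19) is nonnegative. Multiplying (19) by $L$ and passing to the limit therefore gives
$$0\le\int\pi(x)\gamma(x^2)\big(r-2\delta_0w(x^2)\big)\,dx.$$
This contradicts (17). ∎

## Appendix C Proofs for Section 6

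### C.1 Proof of Theorem 6.1

*Bounded support.* After rescaling $s$, assume that $G$ is supported in $[-1,1]$. Draw $\lambda_i$ i.i.d. from $G$, and set $\theta_i=s_1\lambda_i+\lambda_ie_i'$ and $Z_i=\lambda_iF+\sqrt{1-\lambda_i^2}\,e_i$. Given $F$, the data have the same law as under $P_{s_1+F}$. So any $S_n$ with $P_s(S_n)\to1$ on $[s_1,s_2]$ has limiting probability at least $P(0\le F\le s_2-s_1)>0$. But $\lambda_{\max}(\Sigma)/n\ge n^{-1}\sum_i\lambda_i^2\to E\lambda_1^2>0$. Hence $S_n$ does not certify weak dependence.

*Unbounded support.* We first show that, for $s>s'$, no coupling of $\mathsf M_s$ and $\mathsf M_{s'}$ has a bounded difference. Suppose one does. Let $\varsigma=(s-s')/4$ and $k=1+\varsigma/s'$. For large $y$,
$$P(|\vartheta|>y)\le P(|s\vartheta+e_1|>(s-\varsigma)y)+P(|e_1|>\varsigma y),$$
$$P(|s\vartheta+e_1|>(s-\varsigma)y)\le P(|s'\vartheta+e_1|>(s-2\varsigma)y)\le P(|\vartheta|>ky)+P(|e_1|>\varsigma y).$$
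Iterating shows that $G$ has sub-Gaussian tails, so $K(t)=\log Ee^{t\vartheta}$ is finite. The coupling then gives $K(st)-K(s't)\le C|t|$, while convexity gives $K(st)\ge(s/s')K(s't)$. Thus $K(t)\le C|t|$ for all $t$. This forces bounded support, a contradiction.

Clearly $P_s(S_n)\to1$. Suppose that $P_{\theta,\Sigma}(S_n)\ge\eta>0$ and $\lambda_{\max}(\Sigma)\ge\delta n$ along a subsequence. Extracting the leading principal component, write $Y=X+Fu$, where $F$ is independent of $X$, $|u_i|\le1$ and $n^{-1}\sum_iu_i^2\ge\delta$. Choose a value $x$ of $X$ for which $B_n=\{f:x+fu\in S_n\}$ has normal probability at least $\eta$.

The sets $B_n$ meet a fixed bounded interval, and the family $\{\mathsf M_s\}$ is weakly compact. So the empirical distributions of $(x_i,u_i)$ are tight. Pass to a weak limit $(X^*,U)$, which satisfies $|U|\le1$ and $EU^2\ge\delta$.

The set $\limsup_nB_n$ has normal probability at least $\eta$. For each $f$ in it, $X^*+fU$ has law $\mathsf M_s$ for some $s$. These variables have bounded differences, so $s$ is the same for all such $f$.

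For each $t$, the entire function $f\mapsto Ee^{\mathrm it(X^*+fU)}$ is then constant on an uncountable set, and hence everywhere. So the law of $X^*+fU$ does not depend on $f\in\mathbb R$. Letting $f\to\infty$ contradicts $P(U\ne0)>0$. ∎

### C.2 Proof of Corollary 6.1

The last claim follows from Theorem 6.1 and the law of large numbers. For coverage, take any sequence $(\theta,\Sigma)$ and argue along subsequences. If (3) is reported with probability tending to zero, average coverage tends to $1-\alpha$.

If that probability is bounded away from zero, Theorem 6.1 gives $\delta=\lambda_{\max}(\Sigma)/n\to0$. Since $\operatorname{var}(\hat A)\le\delta(4A+2)$, the sequence $A$ approaches $[\underline A,\overline A]$ and $\hat A-A\to0$ in probability. Apply Lemma A.3 with $\chi_n(a)=\operatorname{cva}_\alpha(1/a)$, which is continuous by the formula in Proposition B.1 of AKP. By the definition of $\operatorname{cva}_\alpha$, we have $EN(A)\le\alpha$. So both candidate collections of intervals miss a fraction at most $\alpha+o_P(1)$ of the parameters, and so does the reported one. ∎

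### C.3 Proof of Proposition 6.1

Let $Z_i=F$ for all $i$. Draw $\mu_0\sim N(0,\tau^2)$, draw $\theta_i$ i.i.d. $N(\mu_0,1+A)$, and put $\mu=\mu_0+F$. Given $\mu$, the $Y_i$ are i.i.d. $N(\mu,1+A)$, so expected average length is $E\operatorname{Len}_n(\mu,A)$.

Given $(Y,\mu)$, the parameter $\theta_i=Y_i-F$ is normal with standard deviation $\varsigma=\tau/\sqrt{1+\tau^2}$. A set of measure $l$ has posterior probability at most $2\Phi(l/(2\varsigma))-1$, which is concave and increasing in $l$. By (6) and Jensen's inequality, $E\operatorname{Len}_n(\mu,A)\ge2z\varsigma$. Let $\tau\to\infty$. ∎

### C.4 Proof of Proposition 6.2

By translating the procedure, it suffices to bound the length at $\theta=0$. Fix $t>0$, let $p=e^{-t^2/2}$, and define
$$q(y)=\begin{cases}p\,\phi(y)e^{ty}&y\le0,\\ p\,\phi(y)(2-e^{-ty})&y>0.\end{cases}$$
Then $q(y)\le\phi(y-t)$, with equality for $y\le0$. Also $q(y)+q(-y)=2p\phi(y)$, and $q/\phi$ is increasing.

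Draw independent fair signs $s_i$ and set $\theta_i=ts_i$. Toss one coin that shows heads with probability $p$. Draw the $s_iY_i$ i.i.d. from $q/p$ on heads, and from $(\phi(\cdot-t)-q)/(1-p)$ on tails. Given $\theta$, each $Y_i$ is $N(\theta_i,1)$, so the coverage requirement applies. Given heads, the pairs $(s_i,Y_i)$ are i.i.d. and $Y\sim N(0,I)$.

With probabilities computed under $Y\sim N(0,I)$, let
$$\psi_t(y)=\frac1{2n}\sum_i\big[P(t\in CI_i\mid Y_i=y)+P(-t\in CI_i\mid Y_i=-y)\big].$$
Counting only the misses on heads gives $\int(1-\psi_t)q\le\alpha$. For $t\le z_{1-\alpha}$, the Neyman–Pearson lemma then gives $\int\psi_t\phi\ge\Phi(z_{1-\alpha}-t)$. For larger $t$, the bound $q\le2p\phi$ gives $\int\psi_t\phi\ge(1-\alpha/p)/2$. The expected average length at $\theta=0$ equals $2\int_0^\infty\!\int\psi_t\phi\,dy\,dt$, and the result follows. ∎
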